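# How Local Can a Plug-In Density Estimator Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density estimator can be plugged in for a class of sets if it attains the minimax $L_2$ rate while its integrals over the sets stay within $o(n^{-1/2})$ of the empirical frequencies. Kernel estimators and their relatives compute the value at a point from nearby observations. How far must an estimator look in order to have this property? We answer the question for half-spaces and for quadrants, uniformly over a Hölder ball of compactly supported densities on $\mathbb R^d$, $d\ge2$. Estimators may be nonlinear and need not be positive. Let $\sigma$ be the optimal bandwidth. For half-spaces, it is necessary and sufficient that the range of the estimator be of larger order than $\sigma^{1/(d-1)}$. Tuning constants computed from the whole sample can replace this range exactly when they carry many more than $\sigma^{1-d}\log n$ bits. No linear estimator has the property in mean square. For quadrants, that is, for the distribution function, a suitable kernel estimator works in every dimension, and no nonlinear estimator works with a range of smaller order. That range depends on the smoothness, and we find it exactly.

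*AMS subject classifications.* Primary 62G07; secondary 62G20, 62G30.

*Key words and phrases.* Plug-in property, local estimator, half-spaces, multivariate distribution function.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and density $p$ on $\mathbb R^d$, $d\ge2$, and let $P_n$ be their empirical law. Fix $\alpha>0$. The model $\mathcal P$ consists of the densities that vanish outside $[1/4,3/4]^d$ and have Hölder norm $\|p\|_{C^\alpha}\le L$. For integer $\alpha$, this means that the derivatives of order $\alpha-1$ are Lipschitz. We call $p\in\mathcal P$ *interior* if its norm is less than $L$, and we take $L$ large enough for such densities to exist. Put
$$\sigma=\sigma_n=n^{-1/(2\alpha+d)},\qquad\text{so that}\qquad n\sigma^{2\alpha}=\sigma^{-d}.$$
The minimax $L_2$ rate is $\sigma^\alpha$.

An estimator $\hat p$ takes values in $L_2(\Omega)$, $\Omega=[0,1]^d$, and may be negative. Write $\hat P(A)=\int_{A\cap\Omega}\hat p$ and $\|\mu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\mu(A)|$. Following Bickel and Ritov (2003), we call $\hat p$ an *efficient plug-in estimator* (PIE) for a class of sets $\mathcal A$ if
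$$\|\hat p-p\|=O_{\mathcal P}(\sigma^\alpha),\qquad \|\hat P-P_n\|_{\mathcal A}=o_{\mathcal P}(n^{-1/2}).\tag{1.1}$$
Here $\|\cdot\|$ is the $L_2(\Omega)$ norm, and the subscript $\mathcal P$ means in probability, uniformly over $\mathcal P$. An estimator with the first property is *rate optimal*.

Bickel and Ritov obtain efficient PIEs for classes such as rectangles and half-spaces by solving an optimization problem over the whole sample space. They also look for more familiar estimators. For the distribution function on the line, a kernel with one extra vanishing moment suffices, but they point out that this argument breaks down for $d>1$. We ask whether global computation is really needed.

DEFINITION 1.1. An estimator is *$(\rho,b)$-local* if
$$\hat p(x)=\Phi\big(x,\ N|_{x+[-\rho,\rho]^d},\ W\big),\qquad N=\sum_{j=1}^n\delta_{X_j},$$
where $\Phi$ is measurable and $W$ is a statistic with at most $2^b$ values. We call $\rho$ the *range*. Throughout, $\sigma_n\le\rho_n\le1$.

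The statistic $W$ may depend on the whole sample in any way. It could be a cross-validated bandwidth, or the rounded coefficients of an exponential tilt as in Efron and Tibshirani (1996).

THEOREM 1.1. *Let $\mathcal A$ be the class of closed half-spaces, and put*
$$q_n=\rho_n^{d-1}+\frac{b_n\sigma_n^d}{\log n}.$$

(i) *A $(\rho_n,b_n)$-local efficient PIE exists if and only if $q_n/\sigma_n\to\infty$.*

(ii) *Suppose $q_n\le n^{-\gamma}$ for some $\gamma>0$. Then some rate optimal $(\rho_n,b_n)$-local estimator satisfies*
$$\sqrt n\,\|\hat P-P_n\|_{\mathcal A}=O_{\mathcal P}\big(\sqrt{\sigma_n/q_n}\big),$$
*and none satisfies this with $o_{\mathcal P}$.*

(iii) *Let $\hat p=n^{-1}\sum_jK_n(\cdot,X_j)$ be a linear estimator, of any range, with $\sup_{\mathcal P}E\|\hat p-p\|^2=O(\sigma_n^{2\alpha})$. Then for some $c>0$ and all large $n$,*
$$\sup_{\mathcal P}\sqrt n\,\|E\hat P-P\|_{\mathcal A}\ge c\,\sigma_n^{1-d/2}.$$

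THEOREM 1.2. *Let $\mathcal A$ be the class of quadrants $\{x:x\le y\}$. Put*
$$\tau_r=\frac{r(d-2r)}{2(d-r)(\alpha+r)},\qquad \tau=\max\{\tau_r:\ r=1,\dots,\lfloor d/2\rfloor\}.$$
*If $\rho_n/\sigma_n^{1-\tau}\to\infty$, some convolution kernel estimator, with kernel supported in $[-\rho_n,\rho_n]^d$, is an efficient PIE. If this condition fails and $b_n=O(1/\sigma_n)$, no $(\rho_n,b_n)$-local estimator is an efficient PIE.*

For example, take $d=3$ and $\alpha=2$, so that the bandwidth is $n^{-1/7}$. The critical range is $n^{-11/84}$ for the distribution function and $n^{-1/14}$ for half-spaces. For half-spaces the critical number of global bits is $n^{2/7}\log n$.

The term $\tau_r$ comes from the $r$-variate marginals, and the univariate ones are not always the hardest. For $\alpha=2$ the maximum is at $r=1$ when $d\le6$, but at $r=2$ when $d=7$.

Here is a heuristic for Theorem 1.1. Raise the density by $a$ on a slab of thickness about $\sigma$. In a window of side $\rho$, the change is at the noise level when $na^2\sigma\rho^{d-1}\approx1$. A rate optimal estimator can leave only about $(\rho/\sigma)^d$ noise components per window unshrunk. Slabs somewhat thinner than $\sigma$ are more numerous than that. So the estimator loses the mass of the slab, which is $a\sigma\approx n^{-1/2}(\sigma/\rho^{d-1})^{1/2}$.

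Plug-in properties of particular estimators were proved by Nickl (2007) for maximum likelihood, by Giné and Nickl (2008) for kernels, and by Giné and Nickl (2009) for wavelets on the line. Hjort and Walker (2001) describe the failure of the classical kernel estimator on the line. The lower bounds of Bickel and Ritov (2003) and of Derumigny and Schmidt-Hieber (2023) apply to all estimators, so they cannot separate local from global methods in problems where a PIE exists. The closest idea we know is that of Cai (2008), who shows that adaptation to smoothness requires pooling information across coefficients. Zakai and Ritov (2009) relate locality to consistency. We know of no earlier lower bound on the range of a PIE.

Section 2 constructs the kernel of Theorem 1.2. Section 3 proves the negative results, and shows that below the thresholds the failure occurs at most fixed densities, in the sense of category. Section 4 constructs the estimators of Theorem 1.1 and treats some further classes of sets.

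The constants $c,C>0$ may change from line to line and do not depend on $n$, $\rho$ or $b$. We write $\mathbb G_n=\sqrt n(P_n-P)$ and use the following consequence of Giné and Guillou (2001, Proposition 2.1). Let $\mathcal F$ be a pointwise measurable class of functions bounded by 1. Suppose its $L_2(\nu)$ covering numbers are at most $(n/\epsilon)^C$ for all probability measures $\nu$ and all $\epsilon<1$. If $Pf^2\le v$ for all $f\in\mathcal F$, then
$$E\sup_{\mathcal F}|\mathbb G_nf|\le C\big(\sqrt{v\log n}+n^{-1/2}\log n\big).\tag{1.2}$$

## 2. Kernel estimators and the distribution function

A box with $r$ sides of length $\delta_r$ and $d-r$ sides of length $\rho$ has the volume of an ordinary smoothing window when
$$\delta_r^{\,r}\rho^{d-r}=\sigma^d.\tag{2.1}$$
This defines $\delta_r\in[\sigma^d,\sigma]$ for $1\le r\le d$. For $r\le d/2$, direct calculation gives
$$\sqrt n\,\delta_r^{\alpha+r}=\big(\sigma^{1-\tau_r}/\rho\big)^{(d-r)(\alpha+r)/r}.\tag{2.2}$$
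For $r>d/2$ the left side is at most $\sigma^{r-d/2}$, which tends to zero.

Our kernel combines windows of all these shapes. Its terms are selected as in the energy-based sparse grids of Bungartz and Griebel (2004), which avoids logarithmic losses.

THEOREM 2.1. *Let $\sigma\le\rho\le\sigma^{1/2}$. There is a kernel $K$, supported in $[-\rho,\rho]^d$ and with $\int K=1$, such that $\hat p=K*P_n$ is rate optimal and, for quadrants,*
$$\|\hat P-P_n\|_{\mathcal A}\le C\max_{1\le r\le d}\delta_r^{\alpha+r}+o_{\mathcal P}(n^{-1/2}).$$

PROOF. We may assume $\rho\le1/4$. Let $k$ be a bounded kernel on $[-1,1]$ with integral 1 and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Write $k_h=h^{-1}k(\cdot/h)$. For $J\subset\{1,\dots,d\}$ and $\mathbf h\in\{\rho/2,\rho/4,\dots\}^J$, put
$$\Delta_{J,\mathbf h}(x)=\prod_{l\in J}(k_{h_l}-k_{2h_l})(x_l)\prod_{l\notin J}k_\rho(x_l).$$
Suppose $r=|J|\ge1$, and write $\underline h=\min_lh_l$ and $|\mathbf h|=\prod_lh_l$. Then
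$$\|\Delta_{J,\mathbf h}\|_2\le C(|\mathbf h|\rho^{d-r})^{-1/2},\qquad
\|\Delta_{J,\mathbf h}*p\|_\infty\le C\underline h^\alpha,\qquad
\sup_y\Big|\int_{x\le y}\Delta_{J,\mathbf h}*p\Big|\le C\underline h^\alpha|\mathbf h|.\tag{2.3}$$
The first bound is immediate. The second follows by Taylor expansion in a coordinate with $h_l=\underline h$. For the third, replace each factor of $\Delta_{J,\mathbf h}$ by its primitive. All the primitives are bounded. That of $k_h-k_{2h}$ is supported in $[-2h,2h]$ and is orthogonal to polynomials of degree less than $\lceil\alpha\rceil$. Since $p$ has bounded support, the same expansion gives the bound.

By telescoping, $p=\sum_{J,\mathbf h}\Delta_{J,\mathbf h}*p$. The series converges absolutely and uniformly by (2.3).

Put $\beta=\alpha/2$. Let $K$ be the sum of the term with $J=\emptyset$ and all terms with
$$\underline h^\beta|\mathbf h|\ge\delta_r^{\beta+r}.$$
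There are $O(\log^dn)$ such terms. Hence $\|K\|_1\le C\log^dn$, and clearly $\int K=1$.

Fix $J\neq\emptyset$ and write $|\mathbf h|=2^j\underline h^r$ with an integer $j\ge0$. At most $(j+1)^r$ vectors $\mathbf h$ share the values of $j$ and $\underline h$. A term is kept exactly when $\underline h\ge\delta_r2^{-j/(\beta+r)}$. Summing the geometric series in $\underline h$ first, and using $0<\beta<\alpha$, we obtain
$$\begin{aligned}
\sum_{\rm kept}|\mathbf h|^{-1/2}&\le C\delta_r^{-r/2}\sum_j(j+1)^r2^{-j\beta/(2\beta+2r)}\le C\delta_r^{-r/2},\\
\sum_{\rm dropped}\underline h^\alpha&\le C\delta_r^\alpha\sum_j(j+1)^r2^{-j\alpha/(\beta+r)}\le C\sigma^\alpha,\\
\sum_{\rm dropped}\underline h^\alpha|\mathbf h|&\le C\delta_r^{\alpha+r}\sum_j(j+1)^r2^{-j(\alpha-\beta)/(\beta+r)}\le C\delta_r^{\alpha+r}.
\end{aligned}$$
By (2.1) and (2.3), the first two lines give $\|K\|_2^2\le C\sigma^{-d}$ and $\|K*p-p\|_\infty\le C\sigma^\alpha$. Thus $\hat p$ is rate optimal.

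Let $A_y=\{x:x\le y\}$. Then
$$\sqrt n(\hat P-P_n)(A_y)=\int K(z)\{\mathbb G_n(A_{y-z})-\mathbb G_n(A_y)\}\,dz+\sqrt n\int_{A_y}(K*p-p).$$
By (1.2), the first term is $O_{\mathcal P}(\log^dn\,\sqrt{\rho\log n})=o_{\mathcal P}(1)$, uniformly in $y$. The third line above bounds the second term. ∎

Since $\tau<1/2$, Theorem 2.1 with range $\min(\rho_n,\sigma_n^{1/2})$, together with (2.2), proves the positive part of Theorem 1.2.

## 3. Limits of local plug-in

### 3.1. The main bound

THEOREM 3.1. *Let $\hat p$ be $(\rho_n,b_n)$-local, and consider either of the following cases.*

(H) *$\mathcal A$ is the class of half-spaces, $q_n\le n^{-\gamma}$ for some $\gamma>0$, and $\varepsilon_n=\{\sigma_n/(nq_n)\}^{1/2}$.*

(Q) *$\mathcal A$ is the class of quadrants, $b_n=O(1/\sigma_n)$, and $\varepsilon_n=\delta_r^{\alpha+r}$ for a fixed $r\le d/2$ with $\liminf\sqrt n\,\varepsilon_n>0$.*

*Fix an interior $p_0$, $M\ge1$ and $\eta>0$. There is $c>0$ such that, for every large $n$, some $p\in\mathcal P$ with $\|p-p_0\|_\infty\le\sigma^\alpha$ satisfies*
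$$\Pr\nolimits_p\Big\{\|\hat p-p\|\le M\sigma^\alpha,\ \ \min\big(\|\hat P-P\|_{\mathcal A},\|\hat P-P_n\|_{\mathcal A}\big)\le c\,\varepsilon_n\Big\}\le2\eta.\tag{3.1}$$
*The same holds along any subsequence on which the hypotheses hold.*

We test the estimator against a random signed sum of functions built from $\mathcal A$, in the spirit of Roth's (1954) method for discrepancy. We then count the information about the signs that is available in each window, as is done in distributed estimation (Zhang, Duchi, Jordan and Wainwright, 2013).

Fix a cube on which $p_0$ is bounded away from zero, and let $\delta\le\sigma$. Let $\mathcal Z$ be the set of centres of the cells of the $\delta$-grid that lie in this cube, so $|\mathcal Z|\asymp\delta^{-d}$. Take a smooth $\phi\ne0$, supported in $(-1/2,1/2)^d$, with $\int\phi=0$. Put $\phi_z=\phi((\cdot-z)/\delta)$. With $a=c\delta^\alpha$ and $c$ small, all the functions
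$$p_0+a\sum_{z\in\mathcal Z}\omega_z\phi_z,\qquad|\omega_z|\le1,\tag{3.2}$$
belong to $\mathcal P$ and are uniformly within $\delta^\alpha$ of $p_0$.

Partition $\Omega$ into equal cubes $Q$, called *blocks*, with side in $[\rho,2\rho]$. Let $g_1,\dots,g_s$ be functions on $\Omega$, let $1\le r\le d$ and $0<q\le1$, and put $D=s\delta^r$. We assume:

**A1:** Each $g_i$ is a linear combination of indicators of sets in $\mathcal A$, with coefficients of absolute sum at most $C$. It vanishes on all but $C\rho^{r-d}$ blocks.

**A2:** $\sum_i\langle g_i,v\rangle^2\le C\delta^r\|v\|^2$ for all $v\in L_2(\Omega)$.

**A3:** For each block $Q$, the indices $i$ with $g_i1_Q\ne0$ can be partitioned into *clusters* $\Gamma$ of size at most $C/q$ so that, for all $v$,
$$\sum_\Gamma\max_{i\in\Gamma}\langle g_i,v1_Q\rangle^2\le C\delta^r\rho^{d-r}\|v1_Q\|^2.$$

**A4:** $qD\ge c$, and $\sum_i\langle g_i,\phi_z\rangle^2\asymp D\delta^{2d}$ uniformly in $z\in\mathcal Z$.

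Let $\xi_1,\dots,\xi_s$ be independent, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. Define
$$F=\sum_i\xi_ig_i,\qquad f=a\sum_z\operatorname{sgn}\langle F,\phi_z\rangle\,\phi_z,\qquad p=p_0+f,$$
and draw the sample from $p$. The next lemma refers to the joint law of $\xi$ and the sample.

LEMMA 3.1. *Assume A1–A4 and $b+\log n\le n\delta^{2\alpha}$. Let $\hat p$ be $(\rho,b)$-local, and suppose that the event*
$$S=\big\{\|\hat p-p\|\le M\sigma^\alpha,\ \max_i|\langle g_i,\hat p-p\rangle|\le\varepsilon\big\}$$
*has probability at least $\eta$. Then for all $\Lambda\ge1$ and all integers $m\ge1$,*
$$\frac{\varepsilon\sqrt{qD}}{\delta^{\alpha+r}}\ \ge\ c\eta-C\left(\frac{1+b/\log(e/q)+\Lambda M^2\rho^{d-r}\sigma^{-d}}{qs}\right)^{1/2}-C_mM\Big(\frac\sigma\delta\Big)^\alpha\Lambda^{-m/2}.\tag{3.3}$$
*The last term can be omitted if all clusters are singletons. The constants depend only on the model, $p_0$, $\phi$ and the constants in A1–A4, and $C_m$ also on $m$.*

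PROOF. Put $W'=(W,1_S)$ and $v=1_S(\hat p-p_0)$, so that $\|v\|\le2M\sigma^\alpha$. Let $N_Q$ be the restriction of $N$ to $Q+[-\rho,\rho]^d$. By locality, $v1_Q$ is a function of $(N_Q,W')$.

Let $\mathcal F_i$ be generated by $W',\xi_1,\dots,\xi_{i-1}$, and define
$$\mu_i=E(\xi_i\mid\mathcal F_i),\qquad w_i=E(\xi_i^2\mid\mathcal F_i),\qquad\bar\xi_i=\xi_i-\mu_i.$$
Since $E|\bar\xi_i|\le2q$, the definition of $S$ gives
$$2qs\,\varepsilon\ \ge\ E\,1_S\sum_i\bar\xi_i\langle g_i,f\rangle-E\sum_i\bar\xi_i\langle g_i,v\rangle.\tag{3.4}$$

*Step 1: the first term.* Put $Y_z=\langle F,\phi_z\rangle$ and $T=\langle F,f\rangle=a\sum_z|Y_z|$. By A1, $|\langle g_i,\phi_z\rangle|\le C\delta^d$. Hence A4 gives
$$EY_z^2\asymp qD\delta^{2d},\qquad EY_z^4\le C\delta^{2d}EY_z^2+3(EY_z^2)^2\le C(EY_z^2)^2.$$
By Hölder's inequality $E|Y_z|\ge c\sqrt{qD}\,\delta^d$, so $ET\ge c\delta^\alpha\sqrt{qD}$.

The function $f$ maximizes $\langle F,\cdot\rangle$ over the perturbations in (3.2). Resampling $\xi_i$ therefore lowers $T$ by at most $2|\langle g_i,f\rangle|$. By A2, $\sum_i\langle g_i,f\rangle^2\le C\delta^{2\alpha+r}$. The one-sided Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) now gives $\operatorname{Var}T\le C\delta^{2\alpha+r}$.

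Next let $l_q=\log(e/q)$. For all real $t$,
$$\log Ee^{t\xi_i}\le2t^2/l_q.$$
Indeed, the left side is at most $|t|$, which suffices when $|t|\ge l_q/2$. It is also at most $qt^2e^{|t|}/2$, which suffices otherwise. By the variational formula for relative entropy, a law with mean $\mu$ has divergence at least $\mu^2l_q/8$ from the law of $\xi_i$. The chain rule for mutual information yields
$$\sum_iE\mu_i^2\le8\,I(\xi;W')/l_q\le8(b+1)/l_q.$$
Using $E1_ST\ge\eta ET-(\operatorname{Var}T)^{1/2}$ and Cauchy–Schwarz, we get
$$E\,1_S\sum_i\bar\xi_i\langle g_i,f\rangle\ge c\eta\,\delta^\alpha\sqrt{qD}-C\delta^{\alpha+r/2}(1+b/l_q)^{1/2}.\tag{3.5}$$

*Step 2: the information in the windows.* We claim that
$$\sum_QI(\xi;N_Q\mid W')\le Cn\delta^{2\alpha}.\tag{3.6}$$
Let $\mathsf P_0$ be the law of a Poisson process with intensity $np_0$. The term for $Q$ is at most the mean divergence of $\mathcal L(N_Q\mid\xi,W')$ from the corresponding marginal of $\mathsf P_0$.

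Split the blocks into $4^d$ families, within each of which the sets $Q+[-\rho,\rho]^d$ are disjoint. Divergence from a product measure is superadditive. So the sum over one family is at most
$$\begin{aligned}
E\,\mathrm{KL}\big(\mathcal L(N\mid\xi,W')\,\|\,\mathsf P_0\big)
&=E\,\mathrm{KL}\big(\mathcal L(N\mid\xi)\,\|\,\mathsf P_0\big)+I(N;W'\mid\xi)\\
&\le nE\,\mathrm{KL}(p\,\|\,p_0)+\log(n!\,e^n/n^n)+b+1.
\end{aligned}$$
Since $\mathrm{KL}(p\,\|\,p_0)\le\int f^2/p_0\le C\delta^{2\alpha}$ and $n!\,e^n/n^n\le e\sqrt n$, this proves (3.6).

*Step 3: the second term, after truncation.* For $i$ in a cluster $\Gamma$ of the block $Q$, put
$$t_{iQ}=\langle g_i,v1_Q\rangle,\qquad\chi_{iQ}=1\Big\{\sum_{j\in\Gamma,\ j<i}(\xi_j^2+w_j)\le\Lambda\Big\}.$$
Then $\chi_{iQ}$ is $\mathcal F_i$-measurable, and $\sum_{i\in\Gamma}\chi_{iQ}(\xi_i^2+w_i)\le\Lambda+2$.

Let $\mu_{iQ}$ and $w_{iQ}$ be the first two moments of $\xi_i$ given $(\mathcal F_i,N_Q)$. Let $k_{iQ}$ be the divergence of this conditional law from the conditional law given $\mathcal F_i$. Cauchy–Schwarz and the inequality $\sum(\sqrt{\nu'}-\sqrt\nu)^2\le\mathrm{KL}(\nu'\|\nu)$ give
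$$(\mu_{iQ}-\mu_i)^2\le2k_{iQ}(w_{iQ}+w_i).$$
By the chain rule, $\sum_iEk_{iQ}\le I(\xi;N_Q\mid W')$.

Both $\chi_{iQ}$ and $t_{iQ}$ are determined by $(\mathcal F_i,N_Q)$. In expectations against them we may therefore interchange $\xi_i$ with $\mu_{iQ}$, and $\xi_i^2$ with $w_{iQ}$. By A3 and (3.6),
$$\begin{aligned}
\Big|E\sum_{Q,i}\chi_{iQ}\bar\xi_it_{iQ}\Big|
&\le\Big(\sum_{Q,i}Ek_{iQ}\Big)^{1/2}\Big(2E\sum_{Q,i}\chi_{iQ}(\xi_i^2+w_i)t_{iQ}^2\Big)^{1/2}\\
&\le C\big(n\delta^{2\alpha}\cdot\Lambda\delta^r\rho^{d-r}M^2\sigma^{2\alpha}\big)^{1/2}\\
&=C\delta^{\alpha+r/2}\big(\Lambda M^2\rho^{d-r}\sigma^{-d}\big)^{1/2}.
\end{aligned}\tag{3.7}$$

*Step 4: the part removed by truncation.* What is left of the second term in (3.4) is $E\langle U,v\rangle$, where
$$U=\sum_Q1_Q\sum_i(1-\chi_{iQ})\bar\xi_ig_i.$$
If all clusters are singletons, then $U=0$.

In general, fix a cluster and put $Z=\sum_{i\in\Gamma}\xi_i^2$ and $Z'=\sum_{i\in\Gamma}w_i$. The variable $Z$ is binomial with mean $q|\Gamma|\le C$, so $EZ^{m+1}\le C_mq|\Gamma|$. The dual Doob inequality (Burkholder, Davis and Gundy, 1972) states that
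$$\Big\|\sum_iE(V_i\mid\mathcal F_i)\Big\|_{m+1}\le C_m\Big\|\sum_iV_i\Big\|_{m+1}$$
for nonnegative variables $V_i$ and any filtration. Hence $Z'$ satisfies the same moment bound as $Z$, and
$$\sum_{i\in\Gamma}E(1-\chi_{iQ})\bar\xi_i^2\le EZ\,1\{Z+Z'>\Lambda\}\le C_mq|\Gamma|\Lambda^{-m}.$$

For each $Q$, the variables $(1-\chi_{iQ})\bar\xi_i$ are martingale differences. Also $\|g_i1_Q\|^2\le C\delta^r\rho^{d-r}$ by A3, and by A1 there are at most $Cs\rho^{r-d}$ pairs $(i,Q)$. Thus $E\|U\|^2\le C_mqD\Lambda^{-m}$, and
$$|E\langle U,v\rangle|\le C_mM\sigma^\alpha\sqrt{qD}\,\Lambda^{-m/2}.\tag{3.8}$$
Insert (3.5), (3.7) and (3.8) into (3.4), and divide by $2\delta^\alpha\sqrt{qD}$. ∎

For half-spaces the test functions are a single scale of a ridgelet system (compare Candès, 1999), with a step function as profile.

LEMMA 3.2. *For half-spaces and $\delta\le\sigma\le\rho$, there is a system satisfying A1–A4 with $r=1$, $s\asymp\delta^{-d}$ and $q=\rho^{d-1}$. The function $\phi$ and the constants do not depend on $\delta$ or $\rho$.*

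PROOF. Let
$$\psi=\sum_{l=0}^d(-1)^l\binom dl\,1_{(l/(d+1),\,(l+1)/(d+1)]}.$$
This function is orthogonal to polynomials of degree less than $d$, because their $d$th differences vanish. Choose $\phi$ radial, and put $\Psi(y)=\int\psi(y+x_1)\phi(x)\,dx$. Then $\Psi$ is continuous and has compact support. It is not identically zero, since its Fourier transform is a product of two nonzero entire functions. Fix an integer $j_0$ such that $|\Psi|\ge c$ on some closed interval of length $1/j_0$.

Our system consists of the functions
$$g_{u,t}(x)=\psi\big((\langle u,x\rangle-t)/\delta\big),\qquad u=\big(\sqrt{1-|\bar u|^2},\ \bar u\big),$$
where $\bar u\in\delta\mathbb Z^{d-1}$, $|\bar u|\le1/3$, $t\in(\delta/j_0)\mathbb Z$ and $|t|\le\sqrt d+1$. Thus $s\asymp\delta^{-d}$ and $D\asymp\delta^{1-d}$. Each function is a combination of $d+2$ half-space indicators and is supported in a slab of thickness $\delta$, so A1 holds.

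Since $\phi$ is radial, $\langle g_{u,t},\phi_z\rangle=\delta^d\Psi((\langle u,z\rangle-t)/\delta)$. For each $u$, the sum of the squares over $t$ is therefore of exact order $\delta^{2d}$. Together with $qD\asymp(\rho/\delta)^{d-1}$, this gives A4.

Now let $Q\subset\Omega$ be any cube, with side $R\ge\delta$ and centre $x_Q$. Assign to $g=g_{u,t}$ the position
$$\iota(g)=\delta^{-1}\big(R\bar u,\ t-\langle u,x_Q\rangle\big)\in\mathbb R^d.$$
Take a smooth window $H$ with $1_Q\le H\le1$, supported within distance $CR$ of $x_Q$, whose derivatives of order $d$ are bounded by $CR^{-d}$. We claim that
$$\Big|\int_{\mathbb R^d}Hgg'\Big|\le C\delta R^{d-1}\big(1+|\iota(g)-\iota(g')|\big)^{-d-1}.\tag{3.9}$$

Let $\theta$ be the sine of the angle between $u$ and $u'$, so that $\theta\asymp|u-u'|\asymp|\bar u-\bar u'|$. If the integrand is not identically zero, the two slabs meet in the support of $H$. In that case $|\iota(g)-\iota(g')|\le C(1+R\theta/\delta)$. When $R\theta\le\delta$, the volume of the slab gives (3.9).

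When $R\theta>\delta$, integrate first along the direction in the span of $u,u'$ that is orthogonal to $u$. On each such line $g$ is constant, while $g'$ is a copy of $\psi$ stretched to length $\delta/\theta$. Taylor expansion of $H$ bounds the line integral by $C(\delta/\theta)^{d+1}R^{-d}$. The lines that contribute form a set of $(d-1)$-dimensional measure at most $C\delta R^{d-2}$. This proves (3.9).

Form clusters according to the unit lattice cube containing $\iota(g)$. Each cluster has at most $CR^{1-d}$ members. Choose one function from each. By (3.9), their Gram matrix in $L_2(H\,dx)$ has absolute row sums at most $C\delta R^{d-1}$, and hence operator norm at most $C\delta R^{d-1}$. The same bound holds in $L_2(Q)$. By duality,
$$\sum_\Gamma\max_{g\in\Gamma}\langle g,v1_Q\rangle^2\le C\delta R^{d-1}\|v1_Q\|^2.$$
For a block this is A3. For $Q=\Omega$ the clusters have bounded size, and we obtain A2. ∎

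PROOF OF THEOREM 3.1. Let $\kappa\in(0,1)$ be a small constant.

In case (H), put $q=q_n$ and enlarge the range to $\rho=q^{1/(d-1)}$. Use Lemma 3.2 with $\delta=\kappa\sigma$. We have $b\le q\sigma^{-d}\log n$, so $b+\log n=o(n\delta^{2\alpha})$ and $1+b/\log(e/q)\le(1+1/\gamma)q\sigma^{-d}$. Also $qs\asymp\kappa^{-d}q\sigma^{-d}$. With $\Lambda=1/\kappa$ and $m>2\alpha$, the right side of (3.3) is at least
$$c\eta-CM\kappa^{(d-1)/2}-C_mM\kappa^{m/2-\alpha}.$$
This is positive for small $\kappa$. For fixed $\kappa$ we have $\delta^{\alpha+1}(qD)^{-1/2}\asymp\varepsilon_n$.

In case (Q), put $\delta=\kappa\delta_r$ and $q=1$. Take as test functions the indicators of the disjoint sets
$$\{x\in\Omega:\ j_l\delta<x_l\le(j_l+\tfrac12)\delta,\ \ l=1,\dots,r\},\qquad j_l\in\mathbb Z\cap[0,1/\delta).$$
Each is a combination of $2^r$ quadrant indicators. Choose $\phi$ with nonzero integral over $\{x_1\le0,\dots,x_r\le0\}$. Then A1–A4 hold with $D\asymp1$ and singleton clusters.

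Since $\sqrt n\,\varepsilon_n$ is bounded below, for fixed $\kappa$ we have $n\delta^{2\alpha}\ge c\,\delta_r^{-2r}\ge c\,\sigma^{-2}$. This exceeds $b+\log n$ for large $n$. By (2.1), $s\asymp\kappa^{-r}\rho^{d-r}\sigma^{-d}\ge\kappa^{-r}/\sigma$. With $\Lambda=1$, the right side of (3.3) is therefore at least $c\eta-CM\kappa^{r/2}$, which is positive for small $\kappa$.

In both cases, Lemma 3.1 gives $c_1>0$ such that the event $S$ with $\varepsilon=c_1\varepsilon_n$ has probability less than $\eta$ for large $n$. By A2, $\|g_i\|^2\le C\delta^r$, so (1.2) gives $\max_i|(P_n-P)g_i|=o_{\mathcal P}(\varepsilon_n)$. By A1, for small $c$ the event in (3.1) is then contained in $S$, up to an event of probability $o(1)$. Hence its probability, averaged over $\xi$, is at most $2\eta$. Some value of $\xi$ gives (3.1). ∎

Theorem 3.1 contains the lower bound in Theorem 1.1(ii). It also gives necessity in Theorem 1.1(i), on passing to a subsequence with $q_n=O(\sigma_n)$. For Theorem 1.2, pass to a subsequence with $\rho_n=O(\sigma_n^{1-\tau})$, choose $r$ with $\tau_r=\tau$, and use (2.2). This completes the proof of Theorem 1.2.

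### 3.2. Failure at a fixed density

Strictly below the thresholds, the negative results need neither uniformity in $p$ nor efficiency.

COROLLARY 3.1. *Let $\hat p$ be $(\rho_n,b_n)$-local. For half-spaces, suppose $q_n/\sigma_n\to0$. For quadrants, suppose $\rho_n/\sigma_n^{1-\tau}\to0$ and $b_n=O(1/\sigma_n)$. Then the set of $p$ at which both $\|\hat p-p\|=O_P(\sigma^\alpha)$ and $\|\hat P-P\|_{\mathcal A}=O_P(n^{-1/2})$ is meagre in the complete metric space $(\mathcal P,\|\cdot\|_\infty)$.*

PROOF. The set is contained in the union over integers $M\ge1$ of
$$E_M=\bigcap_{n\ge M}\Big\{p:\ \Pr\nolimits_p\big(\|\hat p-p\|\le M\sigma^\alpha,\ \sqrt n\|\hat P-P\|_{\mathcal A}\le M\big)\ge\tfrac12\Big\}.$$
For fixed $n$, the law of the sample is continuous in $p$ in total variation, and the two losses are Lipschitz in $p$. So the probability is upper semicontinuous, and $E_M$ is closed.

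Under either hypothesis $\sqrt n\,\varepsilon_n\to\infty$. By Theorem 3.1 with $\eta=1/5$, $E_M$ contains no neighbourhood of an interior density. Interior densities are dense by convexity, so $E_M$ is nowhere dense. ∎

### 3.3. Linear estimators

PROOF OF THEOREM 1.1(iii). Take the system of Lemma 3.2 with $\delta=\kappa\sigma$. Put $e_z=\phi_z/\|\phi_z\|$ and $Bf=\int K_n(\cdot,y)f(y)\,dy$. The $e_z$ are orthonormal, have integral zero, and are supported where $p_0\ge c$. Bessel's inequality gives
$$\sum_z\|Be_z\|^2\le C\int_\Omega\operatorname{Var}_{p_0}K_n(x,X_1)\,dx\le Cn\sigma^{2\alpha}=C\sigma^{-d}.$$
Let $f_i=a'\sum_z\langle g_i,e_z\rangle e_z$, where $a'$ is a small constant multiple of $\delta^\alpha$. Then $p_0+f_i$ has the form (3.2). By A4, $\sum_i\langle g_i,f_i\rangle\ge ca'\delta^{1-d}$. By A2 and Cauchy–Schwarz,
$$\sum_i\langle g_i,Bf_i\rangle=a'\sum_z\sum_i\langle g_i,e_z\rangle\langle g_i,Be_z\rangle\le Ca'\delta\sum_z\|Be_z\|\le Ca'\delta^{1-d}\kappa^{d/2}.$$
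For small $\kappa$, some $i$ therefore has $\langle g_i,f_i-Bf_i\rangle\ge c\delta^{\alpha+1}$. This quantity is the difference between the biases of $\langle g_i,\hat p\rangle$ at $p_0$ and at $p_0+f_i$. By A1, at one of these densities some half-space has absolute bias at least $c\sigma^{\alpha+1}=cn^{-1/2}\sigma^{1-d/2}$. ∎

## 4. Construction of local estimates

A set *cuts* a cube if it neither contains it nor is disjoint from it. We use the following conditions.

**B1:** $\mathcal A$ is a VC class. It has a countable subclass such that each $1_A$, $A\in\mathcal A$, is the pointwise limit on $\Omega$ of a sequence of indicators from the subclass.

**B2:** When a cube in $\Omega$ is divided into $\ell^d$ equal subcubes, each $A\in\mathcal A$ cuts at most $C\ell^{d-1}$ of them.

**B3:** There is $V\ge d$ with the following property. For each cube $Q\subset\Omega$ and each $\epsilon\le1$, there is a subclass of at most $C\epsilon^{-V}$ sets such that every $A\in\mathcal A$ satisfies $|(A\triangle A')\cap Q|\le\epsilon|Q|$ for some member $A'$.

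Convex sets satisfy B2. Condition B1 implies B3 for some $V$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). Half-spaces satisfy B3 with $V=d$, as one sees by discretizing the normal and the offset.

Let $\tilde p$ be the estimator with kernel $\prod_lk_{\sigma/2}(x_l)$, where $k$ is as in Section 2. It is rate optimal, and $\tilde p(x)$ depends only on the observations in $x+[-\sigma/2,\sigma/2]^d$.

### 4.1. Correction within blocks

Partition $\Omega$ into blocks of side $R=1/\lceil2/\rho\rceil$. Put
$$\ell=\lceil\rho/\sigma\rceil,\qquad\lambda^2=\sigma\rho^{d-1}\{1+(V-d)\log\ell\}.$$
On each block $Q$, let $\hat p$ be the $L_2(Q)$ projection of $\tilde p$ onto the closed convex set of functions $u$ satisfying
$$\int_Qu=P_n(Q),\qquad\sup_{A\in\mathcal A}\Big|\int_{A\cap Q}u-P_n(A\cap Q)\Big|\le C_1\lambda n^{-1/2}.\tag{4.1}$$
If the set is empty, keep $\tilde p$. This is a blockwise version of the quadratic program of Bickel and Ritov (2003), and it is $(\rho,0)$-local.

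THEOREM 4.1. *Assume B1–B3, and let $C_1$ be large enough. Then $\hat p$ is rate optimal, and*
$$\sqrt n\,\|\hat P-P_n\|_{\mathcal A}=O_{\mathcal P}\Big(\big[\sigma\rho^{1-d}\{1+(V-d)\log\ell\}\big]^{1/2}\Big).$$

We must show that (4.1) can be met at a squared $L_2$ cost of order $\ell^d/n$ per block. We first treat Gaussian noise. The argument adapts partial colouring from discrepancy theory: the chaining is that of Matoušek (1995), and the use of Gaussian measure follows Giannopoulos (1997) and Rothvoss (2017).

Divide a block $Q$ into $\ell^d$ equal *cells*, and each cell into $\lceil\log n\rceil^{2d}$ equal *fine cells*. Let $\Pi$ and $\Pi'$ denote averaging over cells and over fine cells. Let $Z$ be a standard Gaussian vector in the finite-dimensional space $\mathcal V=\Pi'L_2(Q)$.

LEMMA 4.1. *For a large enough constant $C_2$, the set*
$$\mathcal K=\Big\{z\in\mathcal V:\ \int_Qz=0,\ \ \sup_{A\in\mathcal A}\Big|\int_{A\cap Q}z\Big|\le C_2\lambda\Big\}$$
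*satisfies $E\operatorname{dist}(Z,\mathcal K)^2\le C\ell^d$.*

PROOF. For $j\ge0$, let $\mathcal N_j$ be the subclass in B3 for $\epsilon=2^{-j}/\ell$. For $A\in\mathcal N_j$ with $j\ge1$, let $A^-\in\mathcal N_{j-1}$ approximate $A$. For $j=0$ put $A^-=\emptyset$. Define
$$\mathcal H_j=\{(\mathrm{Id}-\Pi)(1_{A\cap Q}-1_{A^-\cap Q}):\ A\in\mathcal N_j\}.$$
Every $h\in\mathcal H_j$ has $\|h\|^2\le s_j^2:=C2^{-j}\sigma\rho^{d-1}$. This follows from B2 for $j=0$ and from B3 for $j\ge1$.

Put $t_j^2=2\{1+(V-d)\log\ell+Vj\}$. Let $\mathcal K_0$ be the set of $z\in\mathcal V$ with $|\langle z,h\rangle|\le t_js_j$ for all $j$ and all $h\in\mathcal H_j$. By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
$$-\log\Pr(Z\in\mathcal K_0)\le C\sum_j(2^j\ell)^Ve^{-t_j^2/2}\le C\ell^d.$$
By Talagrand (1996), a law $\nu$ can be coupled with $Z$ at mean squared distance at most $2\,\mathrm{KL}(\nu\,\|\,\mathcal L(Z))$. Taking $\nu=\mathcal L(Z\mid Z\in\mathcal K_0)$ gives $E\operatorname{dist}(Z,\mathcal K_0)^2\le C\ell^d$.

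For $z\in\mathcal K_0$, summing along a chain gives
$$\Big|\int_{A\cap Q}(\mathrm{Id}-\Pi)z\Big|\le\sum_jt_js_j\le C_2\lambda$$
for $A\in\bigcup_j\mathcal N_j$, and then by approximation for all $A\in\mathcal A$. Thus $(\mathrm{Id}-\Pi)\mathcal K_0\subset\mathcal K$. It follows that $\operatorname{dist}(Z,\mathcal K)^2\le\|\Pi Z\|^2+\operatorname{dist}(Z,\mathcal K_0)^2$, and $E\|\Pi Z\|^2=\ell^d$. ∎

PROOF OF THEOREM 4.1. Fix a block $Q$. Put $\zeta_j=1_B/|B|$ if $X_j$ lies in the fine cell $B\subset Q$, and $\zeta_j=0$ if $X_j\notin Q$. Let $\zeta=n^{-1/2}\sum_j(\zeta_j-E\zeta_j)$, so that $\langle\zeta,h\rangle=\mathbb G_n(\Pi'h)$ for $h\in L_2(Q)$.

The function $G=\operatorname{dist}(\cdot,\sqrt{4\pi L}\,\mathcal K)^2$ is convex and even. Symmetrization and Jensen's inequality give
$$EG(\zeta)\le EG\Big(\sqrt{2\pi/n}\sum_j\gamma_j\zeta_j\Big),$$
where the $\gamma_j$ are independent standard normal variables. Given the sample, the argument on the right has independent Gaussian coordinates in the orthonormal basis $1_B/|B|^{1/2}$, with variances $2\pi P_n(B)/|B|$.

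Now $n|B|$ grows as a power of $n$. By Chernoff's bound, all these variances are at most $4\pi L$, except on an event of probability $o(n^{-2})$. On that event the conditional expectation is at most $2\pi/|B|\le Cn$. Otherwise it is at most $EG(\sqrt{4\pi L}\,Z)$, by convexity. Lemma 4.1 therefore gives $EG(\zeta)\le C\ell^d$.

Let $z$ be the point of $\sqrt{4\pi L}\,\mathcal K$ nearest to $\zeta$, and put $p^*=p+n^{-1/2}(\zeta-z)$ on $Q$. Summing over blocks,
$$E\|p^*-p\|^2\le C\rho^{-d}\ell^d/n\le C\sigma^{2\alpha}.$$
Also $\int_Qp^*=P_n(Q)$, and
$$\sqrt n\Big\{P_n(A\cap Q)-\int_{A\cap Q}p^*\Big\}=\int_{A\cap Q}z+\mathbb G_n\big((\mathrm{Id}-\Pi')1_{A\cap Q}\big).\tag{4.2}$$

By B2, the functions in the last term have second moment at most $C\lambda^2/\log^2n$. As $A$ and $Q$ vary, they satisfy the covering condition of (1.2). This follows from B1 and the bound $\|\Pi'h\|_{L_2(\nu)}\le\|h\|_{L_2(\nu')}$, where $\nu'$ spreads the $\nu$-mass of each fine cell uniformly over that cell. Since $n\lambda^2\ge\sigma^{-2\alpha}$, the last term in (4.2) is $o_{\mathcal P}(\lambda)$, uniformly in $A$ and $Q$.

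So with probability tending to one, uniformly over $\mathcal P$, $p^*$ satisfies (4.1) in every block. Then $\|\hat p-\tilde p\|\le\|p^*-\tilde p\|$, which proves rate optimality. By (4.1), only the blocks cut by $A$ contribute to $\hat P(A)-P_n(A)$. There are at most $C\rho^{1-d}$ of these, and each contributes at most $C_1\lambda n^{-1/2}$. ∎

### 4.2. Correction by global bits

The second construction adds one global correction at a time, as in projection pursuit (Friedman, Stuetzle and Schroeder, 1984). Its analysis is the energy decrement argument of Frieze and Kannan (1999).

THEOREM 4.2. *Assume B1, B2 and $b_n/\log n\to\infty$. There is a rate optimal $(\sigma_n,b_n)$-local estimator with*
$$\sqrt n\,\|\hat P-P_n\|_{\mathcal A}=O_{\mathcal P}\Big(\sqrt{\sigma^{1-d}\log n/b}+\sqrt\sigma\log n\Big).$$

PROOF. Now let $\Pi$ average over the cells of side $1/\lceil2/\sigma\rceil$ in $\Omega$. Let $p^0$ be $\tilde p-\Pi\tilde p$ plus the histogram on these cells. This estimator is rate optimal and has range $\sigma$.

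Put $h_A=(\mathrm{Id}-\Pi)1_A$. By B2, $\|h_A\|^2\le C_0\sigma$. Whenever $\Pi u=\Pi p^0$,
$$\int_Au-P_n(A)=\langle h_A,u-p\rangle-(P_n-P)h_A.\tag{4.3}$$
Let $\lambda_0=\sqrt{\sigma/n}\,\log n$. By (1.2), $\sup_A|(P_n-P)h_A|\le\lambda_0/2$ with probability tending to one, uniformly over $\mathcal P$. We argue on this event. By B1 there is a fixed subclass $\mathcal A_0$, of size at most $n^C$, that approximates every $A\in\mathcal A$ within Lebesgue measure $n^{-2}$ on $\Omega$.

For $\lambda\ge\lambda_0$, start from $u=p^0$. While some $A\in\mathcal A_0$ has $|\int_Au-P_n(A)|>\lambda$, subtract $\pm\lambda h_A/(2C_0\sigma)$ from $u$, with the sign of this discrepancy. By (4.3), $\langle h_A,u-p\rangle$ has the same sign and absolute value at least $\lambda/2$. So each step lowers $\|u-p\|^2$ by at least $\lambda^2/(4C_0\sigma)$. The procedure therefore stops within $T$ steps if
$$\lambda\ge2(C_0\sigma/T)^{1/2}\|p^0-p\|.$$

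Take $T=\lfloor cb/\log n\rfloor$. Let $\hat p$ be the output for the smallest $\lambda\in\{\lambda_0,2\lambda_0,\dots,n\lambda_0\}$ at which the procedure stops within $T$ steps. If there is none, put $\hat p=p^0$. The correction $\hat p-p^0$ takes at most $n(2|\mathcal A_0|+1)^T\le2^b$ values when $c$ is small. Hence $\hat p$ is $(\sigma,b)$-local.

On our event $\|\hat p-p\|\le\|p^0-p\|$. With probability tending to one a value of $\lambda$ is selected, and it is $O_{\mathcal P}(\lambda_0+\sigma^\alpha\sqrt{\sigma/T})$. By (4.3), passing from $\mathcal A_0$ to $\mathcal A$ adds at most $\lambda_0+\|\hat p-p\|/n$ to the discrepancy. This gives the stated bound. ∎

PROOF OF THEOREM 1.1, CONCLUDED. If $\rho^{d-1}\ge q_n/2$, use Theorem 4.1 with $V=d$. Otherwise $b/\log n\ge q_n\sigma^{-d}/2\ge1/(2\sigma)$, and we use Theorem 4.2. In either case
$$\sqrt n\,\|\hat P-P_n\|_{\mathcal A}=O_{\mathcal P}\big(\sqrt{\sigma/q_n}+\sqrt\sigma\log n\big).$$
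This proves sufficiency in (i) and the upper bound in (ii). ∎

### 4.3. Examples

*Other shapes.* Closed balls, ellipsoids and simplices, of arbitrary size and position, satisfy B1–B3. On $\Omega$, every half-space indicator is a pointwise limit of indicators from each of these classes, so the lower bound for half-spaces applies to them. With $b_n=0$, an efficient PIE thus requires $\rho_n^{d-1}/\sigma_n\to\infty$, and one exists if $\rho_n^{d-1}/(\sigma_n\log n)\to\infty$. We have not determined whether the logarithm is needed for these classes.

*Familiar estimators.* Let $d\ge3$, and suppose that $\rho_n/\sigma_n$ and $b_n$ are bounded by powers of $\log n$. By Corollary 3.1, outside a meagre subset of $\mathcal P$ such an estimator cannot both attain the rate $\sigma^\alpha$ and give a $\sqrt n$-consistent distribution function in the supremum norm. This covers the following estimators.

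- Estimators with a compactly supported kernel and bandwidth at most $\sigma\log^Cn$, where the bandwidth is chosen in any way from a grid of polynomial size.
- Exponential tilts of these with a fixed number of parameters, when the parameters and the normalizing constant are rounded to $O(\log n)$ bits.
- Compactly supported wavelet estimators that keep the empirical coefficients at scales coarser than $\sigma\log^Cn$ and threshold the finer ones term by term.
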